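# Analysis of Cache-Tries with Universal Hash Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The cache-trie of Prokopec [1, 2] is a lock-free hash trie with an array of shortcuts, called the cache, into one of its levels. It does not count its keys, and it picks that level by sampling key depths. Its $O(1)$ expected time and $O(n)$ expected memory are stated for a universal hash function. However, the derivation treats all hash codes as independent.

We ask whether a trie can size its cache by sampling its keys when the hash function is only universal, on every prefix length. As in [2], the key set is fixed, the cache is populated, and time is the distance between the cache and the key. For rules that see only the depths of random keys and the subtries of a given height around them, we prove that time and expected memory obey a Kraft inequality, which is tight up to constants. For constant height and hash codes of $\Theta(\log n)$ digits, the best time guarantee compatible with linear memory is therefore $\Theta(\log\log n)$. Probing two random hash codes instead gives $O(1)$ expected time for an average key and $O(n)$ expected memory.

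We also show that the expected share of keys guaranteed on some two consecutive depths is exactly $(3+\sqrt{161})/19\approx 82.57\%$ under universal hashing, compared with the asymptotic $87.45\%$ of [2]. Finally, we determine the independence that the original rule needs when its histogram is exact.

```
def windowRule(rho: Int, g: Int => Int): Int =
  val y = randomKey()
  val D = depth(y)
  var est = D
  for (d <- max(0, D - rho) until D)
    est = min(est, d + floor(log16(keysBelow(ancestor(y, d)))))
  return max(0, est - g(D))

def probe(): Int =
  var cur = root
  var d = 0
  while (cur ∈ ANode)
    cur = child(cur, randomDigit())
    d += 1
  return d

def probeRule(): Int = min(probe(), probe())
```

**Figure 1.** The Window Rule (Section C) and the Probe Rule (Section D)

| Hash function | Distance, average key | Distance, fixed key | Cache size |
|---|---|---|---|
| universal or 2-independent | $O(1)$ | $\Theta(\log n)$ | $\Theta(nr^2)$ |
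| 3-independent | $O(1)$ | $O(1)$ | $\Theta(nr^2)$ |
| 4-independent | $O(1)$ | $O(1)$ | $O(n)$ |

**Table 1.** Worst-Case Expected Costs of Caching the Most Populated Depths (Section B). Hash codes have $\lceil\log_{16}n\rceil+r$ digits, where $1\le r\le n^{1/3}$. The lower bounds hold for infinitely many $n$.

## A. Depth Distribution

This section establishes what universality alone implies about key depths. We fix the model, collect some elementary bounds, and then find the sharp share of keys on two consecutive depths.

The closest earlier work is [2]. Other trie directories were analyzed for independent keys by Flajolet [3] and by Janson and Szpankowski [4]. Limited independence has been studied for linear probing and min-wise hashing [5, 6, 7], but to our knowledge not for cache-tries.

**Definition A.1 (Hash Functions).** A hash code is a string of $w\le\infty$ hexadecimal digits, and $h_d(x)$ denotes the first $d$ digits of $h(x)$. A random function $h$ is *universal* if $\Pr[h_d(x)=h_d(y)]\le16^{-d}$ for all $x\ne y$ and all $d\le w$. It is *$k$-independent* if the codes of any $k$ distinct keys are uniform and independent.

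Throughout, $S$ is a set of $n\ge2$ non-negative integer keys, chosen independently of $h$. We write $L=\lceil\log_{16}n\rceil$, so that $16^{L-1}<n\le16^L$, and we assume that $r=w-L\ge1$. When a construction defines $h$ only on $S$, all other keys receive independent uniform codes.

**Definition A.2 (Depth and Distance).** Let $W_d(x)$ be the number of keys of $S$, including $x$, with the prefix $h_d(x)$. The *depth* $D(x)$ is the least $d$ with $W_d(x)=1$, or $w$ if there is none. This is one more than the depth in [2]. The trie has a 16-way array node for each prefix of length less than $w$ that at least two keys share.

A *rule* picks a cache depth $0\le C\le w$. The *cache size* is $16^C$. The *distance* of $x$ is $|D(x)-C|$, and its *descent* is $(D(x)-C)^+$. The *average* distance and descent are expectations over $h$, the rule, and a uniformly random $x\in S$.

Distance is the measure of running time in [2]. Descent counts only the pointers that a lookup follows below the cache. As in [2], we do not charge for running the rule or filling the cache.

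Let $N_d$ be the number of keys of depth at most $d$. Let $X_d=\sum_{x\in S}(W_d(x)-1)$, which counts the ordered pairs of distinct keys that share a $d$-digit prefix.

**Lemma A.3 (Basic Bounds).** Let $h$ be universal.

1. For every $x\in S$, we have $E[W_d(x)-1]\le n16^{-d}$ for $d\le w$, and $\Pr[D(x)>d]\le n16^{-d}$ for all $d$.
2. If $d<w$, then $N_d\le16^d$.
3. Let $Z_d$ be the number of keys under a uniformly random $d$-digit prefix, and let $\lambda=n16^{-d}$. Then $E[Z_d]=\lambda$ and $E[Z_d(Z_d-1)]\le\lambda^2$. If $\lambda>1$, then $\Pr[Z_d\le1]\le\lambda/(\lambda-1)^2$.
4. We have $E[(D(x)-L)^+]\le16/15$ for every $x\in S$, and $E[(L-D(x))^+]\le16/15$ for a uniformly random $x\in S$.
5. The expected number of array nodes is at most $2n$.

*Proof.* Claim 1 follows by summing collision probabilities and applying Markov's inequality. Claim 2 holds because the keys counted by $N_d$ have distinct $d$-digit prefixes.

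For claim 3, note that $E[Z_d(Z_d-1)]=16^{-d}E[X_d]\le\lambda^2$. The variance of $Z_d$ is thus at most $\lambda$, and Chebyshev's inequality applies.

For claim 4, sum $\Pr[D(x)>d]\le n16^{-d}$ over $d\ge L$, and sum $\Pr[D(x)\le d]\le16^d/n$ over $d<L$. The expectation in claim 5 is at most

$$\sum_{d<L}16^d+\sum_{d\ge L}\tfrac12n^216^{-d}\le\tfrac{16}{15}n+\tfrac{8}{15}n. \qquad\square$$

**Definition A.4 (Two-Depth Share).** Let $F_d=E[N_d]/n$. The expected share of keys at depths $d$ and $d+1$ is $\eta(d)=F_{d+1}-F_{d-1}$, and $\mu=\max_d\eta(d)$.

For independent codes and large $n$, Prokopec shows that $\mu>0.8745$ [2]. The corresponding constant for universal hashing has a closed form.

**Theorem A.5 (Sharp Share).** For every universal $h$ and every $S$,

$$\mu\ \ge\ \mu^*=\frac{3+\sqrt{161}}{19}=0.8257\ldots$$

There is a sequence of key sets and 2-independent functions, with any $r\ge2$, along which $\mu\to\mu^*$.

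*Proof.* Let $\theta=1-\mu^*\approx0.1743$ and $\lambda^*=16\theta\approx2.789$. The function

$$b(\lambda)=\frac{\lambda}{256}+\frac{\lambda^2-8\lambda+20}{12\lambda}$$

is convex for $\lambda>0$. The identity $19\theta^2-32\theta+5=0$ is equivalent to $b(\lambda^*)=\theta$.

We begin with the lower bound. If $L=1$, then $\eta(1)=F_2\ge15/16$. Otherwise, let $\ell=L-1$ and $\lambda=n16^{-\ell}\in(1,16]$. By Lemma A.3(1),

$$\alpha:=1-\eta(\ell)\le\frac{\lambda}{16}+F_{\ell-1},\qquad \beta:=1-\eta(\ell+1)\le\frac{\lambda}{256}+F_\ell .$$

We must show that $\min(\alpha,\beta)\le\theta$.

We have $\Pr[Z_\ell=1]=\lambda F_\ell$. Each key of depth at most $\ell-1$ is alone under its $(\ell-1)$-digit prefix, and leaves 15 extensions of that prefix empty. Hence $\Pr[Z_\ell=0]\ge15\lambda F_{\ell-1}$.

In the manner of Dawson and Sankoff [8], we use a quadratic that is non-negative on the integers, namely $(z-4)(z-5)=z(z-1)-8z+20$. Its values at 0 and 1 are 20 and 12. Taking its expectation at $Z_\ell$ gives

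$$300\lambda F_{\ell-1}+12\lambda F_\ell\le\lambda^2-8\lambda+20. \tag{1}$$

There are three ranges of $\lambda$.

- If $1<\lambda\le\lambda^*$, then (1) gives $\beta+25\alpha\le b(\lambda)+25\lambda/16$. The right side is convex, is less than $3<26\theta$ at 1, and equals $26\theta$ at $\lambda^*$. Thus $\min(\alpha,\beta)\le\theta$.
- If $\lambda^*\le\lambda\le6$, then (1) gives $\beta\le b(\lambda)$. This is at most $\theta$, because $b(6)<0.14$.
- If $6\le\lambda\le16$, then $F_\ell\le(\lambda-1)^{-2}$ by Lemma A.3(3). Thus $\beta\le1/16+1/25<\theta$.

For the matching construction, let $m=16^\ell$ and $n=\lfloor\lambda^*m\rfloor$, with $\ell\to\infty$. For $z\in\{1,4,5\}$, we will place exactly $z$ keys under $a_z$ of the $\ell$-digit prefixes. Consider the system

$$a_1+a_4+a_5=m,\qquad a_1+4a_4+5a_5=n,\qquad 12a_4+20a_5=\frac{n(n-1)}{m}.$$

Its real solution, divided by $m$, tends to

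$$\Big(\tfrac1{12}(\lambda^{*2}-8\lambda^*+20),\ \ \tfrac13(\lambda^*-1-(\lambda^*-2)^2),\ \ \tfrac14(\lambda^*-2)^2\Big)\approx(0.456,\,0.389,\,0.155).$$

The integer solutions of the first two equations form a progression with step $(1,-4,3)$. We choose randomly between the two that enclose the real solution, so that the third equation holds in expectation. Both are positive for large $\ell$.

Assign the loads to the prefixes, and then the keys to the prefixes, uniformly at random. Two keys collide with probability $1/m$. By symmetry, their prefixes are uniform and independent.

The next digit is chosen independently under each prefix. If the prefix has $z$ keys, then with probability $\binom z2/16$ we tie a uniformly random pair of them together. The tied pair, if there is one, and the remaining single keys then receive distinct uniformly random digits. Any two of the $z$ keys get the same digit with probability $1/16$. All later digits are independent and uniform, so $h$ is 2-independent.

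No $\ell$-digit prefix is empty, so $F_{\ell-1}=0$. Moreover, $F_\ell=E[a_1]/n\to b(\lambda^*)-\lambda^*/256=15\theta/16$. No three keys share $\ell+1$ digits, so $1-F_d=(n-1)16^{-d}$ for $d\in\{\ell+1,\ell+2\}$. These two values tend to $\theta$ and $\theta/16$.

Therefore $\eta(\ell)$ and $\eta(\ell+1)$ both tend to $1-\theta$, and every other $\eta(d)$ is at most $\theta+o(1)$. $\square$

## B. Complexity of Modal Rules

Most keys thus remain on two consecutive depths in expectation. This does not bound the memory, which depends on $E[16^C]$ and is sensitive to rare, deep tries. In this section, we prove the bounds of Table 1. We first bound the tails of the cache depth, and then construct hash functions that attain the bounds.

**Definition B.1 (Modal Rule).** Let $M_d$ be the number of keys of depth $d$ or $d+1$. A depth $d$ is *admissible* if $M_d\ge\frac23\max_{d'}M_{d'}$. A *modal rule* picks an admissible depth in an arbitrary way.

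This models the rule of [2] with an exact histogram. The factor $2/3$ reflects that the cache is moved only to a level that is more than 1.5 times as populated. Rules that use finite samples fall under the lower bound of Section C.

**Theorem B.2 (Modal Rules).** The following hold for every modal rule.

1. If $h$ is universal, then the average distance is $O(1)$, each key has expected distance $O(\log n)$, and the expected cache size is $O(nr^2)$.
2. If $h$ is 3-independent, then each key has expected distance $O(1)$.
3. If $h$ is 4-independent, then the expected cache size is $O(n+r^3)$.
4. For infinitely many $n$, there is a 2-independent $h$ under which a fixed key has expected distance $\Omega(\log n)$.
5. If $n=16^L\ge2(r+3)^2$, then there is a 3-independent $h$ under which the expected cache size is at least $nr^2/70$.

We prepare the proof with several lemmas.

**Lemma B.3 (Cache Depth).** Let $C$ be admissible. If $C=L+j$ with $j\ge1$, then $X_{L+j-1}\ge n/(3j)$. If $h$ is universal, then

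$$\Pr[C=L+j]\le48jn16^{-L-j}\quad(j\ge1),\qquad \Pr[C=L-j]\le2\cdot16^{-j}\quad(j\ge3),$$

and hence $E|C-L|=O(1)$.

*Proof.* Fewer than $n/16$ keys have depth at most $L-2$.

Suppose that $C=L+j$. Let $B$ be the number of keys of depth at least $C$, so that $M_C\le B\le X_{C-1}$. The depths $L-1,\ldots,C-1$ are covered by at most $j$ consecutive pairs, and each pair holds at most $3B/2$ keys. Thus $n\le n/16+3jB/2+B$, which gives $B\ge n/(3j)$. The first tail bound follows from Markov's inequality and $E[X_d]\le n^216^{-d}$.

Suppose that $C=L-j$ with $j\ge3$. Then $M_C\le N_{C+1}<16^{2-j}n$. The depths $L-1,\ldots,L+j$ are covered by at most $j$ pairs, so

$$N_{L+j}\le n/16+\tfrac32\,j\,16^{2-j}n<n/2 .$$

Since $E[n-N_{L+j}]\le16^{-j}n$, this has probability at most $2\cdot16^{-j}$. $\square$

The next lemma adapts the method of mixing strategies with too few and too many collisions, used by Pătraşcu and Thorup [6] and by Knudsen and Stöckel [7].

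**Lemma B.4 (Shallow Key).** Let $m=16^k$ with $k\ge1$, let $n=1+m^2/4$, and fix $x\in S$. There is a 2-independent $h$ with $\Pr[D(x)\le L/2]\ge15/32$.

*Proof.* Here $L=2k$. Let $\lambda=m/4$. We choose $h_k(x)$ uniformly, and we make all digits after the first $k$ independent and uniform. There are two strategies for the $k$-digit prefixes of the other $\lambda m$ keys.

The first strategy picks a uniformly random prefix different from $h_k(x)$. By a fair coin, one of these two prefixes gets $2\lambda$ of the keys and the other gets none. Every remaining prefix gets $\lambda$ keys, and the keys are assigned uniformly. The second strategy gives all $\lambda m$ keys a single uniform prefix, independent of $h_k(x)$.

Under both strategies, $h_k(y)$ is uniform and independent of $h_k(x)$ for each $y\ne x$. Under the first, the number of ordered colliding pairs among the other keys is

$$m\lambda(\lambda-1)+2\lambda^2\le\lambda(\lambda m-1),$$

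so two of them collide with probability at most $1/m$. Using the second strategy with a suitable probability $\varepsilon\le1/m$ makes the collision probability exactly $1/m$. By symmetry between prefixes, the mixture is 2-independent. The key $x$ is alone under its prefix with probability at least $(1-1/m)/2$. $\square$

For the memory bounds we use random affine maps, a standard family (see Alon et al. [9]).

**Definition B.5 (Affine Hashing).** Let $q$ be a power of two, and read the base-$q$ digits of a key as a vector over $\mathbb F_q$. The *affine function over $\mathbb F_q$* is $h(x)=Ax+u$, where all entries of $A$ and $u$ are independent and uniform. We regard $A$ as having infinitely many rows, write the output coordinates consecutively in binary, and keep $w$ hexadecimal digits.

This function is 2-independent. For $q=2$ it is 3-independent, since any three distinct binary vectors are affinely independent.

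**Lemma B.6 (Kernels).** Consider a uniform $R\times\kappa$ matrix over $\mathbb F_q$, with $R\ge\kappa\ge1$.

1. Its kernel is non-trivial with probability at most $q^{\kappa-R}$.
2. Its kernel is trivial with probability greater than $1/4$.
3. Its kernel is a line with probability at least $\frac12\cdot\frac{q^\kappa-1}{q-1}\cdot q^{-R}$.

*Proof.* Claim 1 is a union bound over vectors. Choosing the columns one at a time shows that they are independent with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$.

For claim 3, each of the $(q^\kappa-1)/(q-1)$ lines lies in the kernel with probability $q^{-R}$. Given this, the induced map on the quotient space is uniform. By claim 1, it is injective with probability at least $1/2$. $\square$

**Lemma B.7 (Flat Histograms).** Let $S=\{0,\ldots,n-1\}$, where $n=16^L\ge2(r+3)^2$. There is a 3-independent $h$ such that $E[16^C]\ge nr^2/70$ for every modal rule.

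*Proof.* The first $L$ digits come from the affine function over $\mathbb F_2$, restricted to $S=\mathbb F_2^{4L}$. By Lemma B.6, its kernel is a line with probability at least $15/32$. If it is not, we make the last $r$ digits independent and uniform.

If it is, the keys form $\nu=n/2$ *twin pairs* with equal $L$-digit prefixes. The two keys of pair $p$ receive the suffixes $u_p$ and $u_p\oplus v_p$. The masks $u_p$ are uniform, mutually independent, and independent of all the $v_p$. Each $v_p$ will be uniform, but the $v_p$ may be correlated in any way. Given the prefixes, any three suffixes are then uniform and independent, because three keys include at most one twin pair. So $h$ is 3-independent.

Let $J_p$ be the position of the first non-zero digit of $v_p$, with $J_p=r$ if $v_p=0$. Both twins have depth $L+J_p$. For a uniform $v_p$, we have $\gamma_i:=\Pr[J_p=i]\ge15\cdot16^{-i}$ for $1\le i\le r$. It suffices to couple the $J_p$ with these marginals, and then draw each $v_p$ uniformly given $J_p$.

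For $1\le j\le r$, *scenario $j$* has probability $(j+3)16^{-j}$. Let $a=\lfloor\nu/(j+3)\rfloor\ge1$. The scenario shuffles the pairs uniformly, gives each of the values $1,\ldots,j-1$ to $a$ pairs, and gives the value $j$ to the rest. The rest number at least $4a$, and at most $4a+j+2\le5\nu/(j+3)$.

The probability $\varphi_i$ that some scenario occurs and sets $J_p=i$ therefore satisfies

$$\varphi_i\le\sum_{j\ge i}(j+3)16^{-j}\cdot\frac5{j+3}=\frac{16}{3}\,16^{-i}<\gamma_i .$$

For each $i$, with probability $\gamma_i-\varphi_i$ we instead set all the $J_p$ to $i$. The scenarios have total probability $\sum_i\varphi_i$, so this defines a distribution, and it has the required marginals.

In scenario $j$, two consecutive depths that avoid $L+j$ hold at most $2a$ twin pairs, while depth $L+j$ holds at least $4a$. Every admissible depth is thus at least $L+j-1$, and

$$E[16^C]\ge\frac{15}{32}\sum_{j=1}^r(j+3)16^{-j}\,16^{L+j-1}\ge\frac{15}{1024}\,nr^2\ge\frac{nr^2}{70}. \qquad\square$$

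*Proof of Theorem B.2.* We have $|D(x)-C|\le|D(x)-L|+|C-L|$. The distance bounds of claim 1 follow from Lemmas A.3(4) and B.3, using $(L-D(x))^+\le L$ for a fixed key. Lemma B.3 also gives $E[16^C]\le16^L+\sum_{j=1}^r48jn$.

For claim 2, 3-independence makes $W_d(x)-1$ a sum of pairwise independent indicators, with mean $(n-1)16^{-d}$. Chebyshev's inequality gives $\Pr[D(x)\le d]\le16^d/(n-1)$ for $d<L$. Hence $E[(L-D(x))^+]=O(1)$.

For claim 3, let $d=L+j-1$ and $p=16^{-d}$. The collisions of distinct unordered pairs are pairwise independent, so $E[X_d^2]\le n^4p^2+2n^2p$. By Lemma B.3,

$$16^{L+j}\Pr[C=L+j]\le\frac{16}{p}\cdot\frac{9j^2}{n^2}\,E[X_d^2]\le144j^2\,(16^{1-j}n+2).$$

The sum over $1\le j\le r$ is $O(n+r^3)$.

Claim 4 follows from Lemma B.4 and $E|C-L|=O(1)$. Claim 5 is Lemma B.7. $\square$

## C. Time–Memory Trade-off

One might hope to save memory by replacing the mode with the median, or by inspecting the nodes near each sampled key. In this section, we determine the best that any such rule can do. The lower bound uses only consecutive integer keys and affine hashing. The upper bound holds for all key sets and all universal functions.

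**Definition C.1 (Local Rule).** For an integer $\rho\ge1$, the *$\rho$-view* of $x$ consists of $D(x)$ and the subtrie rooted at the ancestor of $x$ at depth $\max(0,D(x)-\rho)$. It shows the digits on the edges, the number of keys in each leaf, and the position of $x$. It does not show the keys or their full codes.

A rule has *radius $\rho$* if it is a randomized function of $w$ and of the distribution, in the given trie, of the $\rho$-view of a uniformly random key. A *depth rule* uses only $w$ and the distribution of the depth.

This includes rules that inspect any number of independently sampled keys. The mean, the median and the mode of sampled depths all give depth rules. It excludes rules that count the keys or use the history of updates.

**Theorem C.2 (Kraft Inequality).** Fix $w\le\infty$ and a rule of radius $\rho$, and let $h$ be affine over $\mathbb F_{16^\rho}$. For each positive multiple $L<w$ of $\rho$, consider the keys $\{0,\ldots,16^L-1\}$. Let $t(L)$ be the average descent, and let $s(L)$ be the expected cache size divided by $16^L$. Then, for each such $L$,

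$$\sum_{i\ge0:\ L+i\rho<w}16^{-t(L+i\rho)}\ \le\ 12\,s(L)+2. \tag{2}$$

For a depth rule, (2) also holds with $\rho=1$ and the 3-independent affine function over $\mathbb F_2$.

Thus, speed on large tries costs memory on all smaller ones. A size estimate from pairwise independent codes typically overshoots by a factor $c$ with probability $O(1/c)$, as in the counting algorithm of Alon, Matias and Szegedy [10]. We show that affine hashing attains this tail, and that a local rule cannot distinguish the overshoot from a larger trie. The form of (2) recalls the Kraft inequality for unbounded search of Bentley and Yao [11].

Let $Q=16^\rho$, and split the codes into *blocks* of $\rho$ digits. A block comes from $e$ rows of $A$, where $q^e=Q$. Thus $e=1$ over $\mathbb F_Q$, and $e=4$ in the binary case. For $L=k\rho$, the key set is the space $\mathbb F_q^{ek}$.

Let $K$ be the least number of blocks whose rows have a trivial kernel on this space, and let $p_k(i)=\Pr[K=i]$. Note that $K\ge k$. Let $I=\lfloor w/\rho\rfloor\le\infty$.

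**Lemma C.3 (Identical Views).** If $K=i\le I$, then every key has depth $i\rho$, and the input of the rule is determined by $i$ alone, regardless of $k$.

*Proof.* The keys that share their first $i-1$ blocks with $x$ form a coset of the kernel of the corresponding rows. In the binary case a block is one digit, so every key has depth $i$. This is all that a depth rule sees.

Over $\mathbb F_Q$ a block is one row, and it lowers the dimension of the kernel by at most one. The kernel after $i-1$ blocks is therefore a line. Block $i$ maps each coset of that line bijectively onto the $Q$ strings of $\rho$ digits. Hence every key has depth $i\rho$, its view is the complete 16-way tree of height $\rho$, and a random key has a uniform position in that tree. $\square$

**Lemma C.4 (Overshoot).** For $i\ge k$, we have $\Pr[K>i]\le Q^{k-i}$ and $p_k(i)\ge Q^{k-i}/4$.

*Proof.* The first bound is Lemma B.6(1). The second bound for $i=k$ is Lemma B.6(2).

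Let $i>k$. By Lemma B.6(3), the kernel after $i-1$ blocks is a line with probability at least $\frac12q^{ek-1}Q^{-(i-1)}\ge\frac12Q^{k-i}$. Block $i$ is non-zero on that line with probability $1-1/Q\ge1/2$. $\square$

*Proof of Theorem C.2.* For $i\le I$, let $\tau(i)$ be the expectation of $(i\rho-C)^+$ when the rule receives the input from Lemma C.3. Since $C\ge i\rho-(i\rho-C)^+$, Jensen's inequality shows that the expected cache size on this input is at least $Q^i16^{-\tau(i)}$.

Let $L=m\rho$. By Lemma C.4,

$$s(L)\ge Q^{-m}\sum_{i=m}^Ip_m(i)\,Q^i\,16^{-\tau(i)}\ge\frac14\sum_{i=m}^I16^{-\tau(i)}. \tag{3}$$

Now consider $Q^k$ keys, where $k\ge m$ and $k\rho<w$. Setting $\tau(i)=0$ for $i>I$, we have $t(k\rho)\ge E[\tau(K)]$. Jensen's inequality and Lemma C.4 give

$$16^{-t(k\rho)}\le\sum_{i=k}^Ip_k(i)\,16^{-\tau(i)}+Q^{k-I},$$

where the last term is zero if $I=\infty$.

We sum this over $k$. The last terms add up to at most $16/15$. The coefficient of $16^{-\tau(i)}$ is at most

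$$\sum_{k\le i}p_k(i)\le1+\sum_{k<i}Q^{k-i+1}<3 .$$

Together with (3), this proves (2). $\square$

We now turn to the converse. The window rule of Figure 1 samples a single key $y$. With $D=D(y)$, it returns $C=\max(0,\Lambda-g(D))$, where

$$\Lambda=\min\Big\{D,\ \min_{\max(0,D-\rho)\le d<D}\big(d+\lfloor\log_{16}W_d(y)\rfloor\big)\Big\}.$$

We call this range of $d$ the *window*. The rule has radius $\rho$.

**Theorem C.5 (Matching Rule).** Let $g$ take non-negative integer values, with $g(d)\le g(d+1)\le g(d)+1$ for all $d\ge1$. For every universal $h$ and every $S$, the window rule has average distance at most $g(L)+7$, and

$$E[16^C]\le1+50n\sum_{i\ge0:\ L+i\rho<w}16^{-g(L+i\rho)}. \tag{4}$$

*Proof.* We first bound the lower tail of $\Lambda$, by the standard argument for maximal inequalities. Fix $j\ge1$. Call a $d$-digit prefix *light* if it has fewer than $16^{L-j+1-d}$ keys.

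If $\Lambda\le L-j$, then $y$ lies under a light prefix. The minimal light prefixes form a prefix-free set, so their values of $16^{-d}$ sum to at most 1. They hold at most $16^{L-j+1}$ keys in total. Hence $\Pr[\Lambda\le L-j]\le\min(1,16^{2-j})$, and $E[(L-\Lambda)^+]\le31/15$.

We have $\Lambda\le D$, $|\Lambda-C|\le g(D)$, and $g(D)\le g(L)+(D-L)^+$. Therefore

$$|D(x)-C|\le|D(x)-L|+(L-\Lambda)^++2(D-L)^++g(L).$$

By Lemma A.3(4), the average distance is at most $g(L)+95/15$.

For the cache size, we use $16^C\le1+16^{\Lambda-g(D)}$ and split the last term into three cases.

- If $D\le L$, the term is at most $16^{L-g(L)}$, because $d-g(d)$ is non-decreasing.
- If $L<D\le L+\rho$, then $L$ is in the window. The term is at most $16^{L-g(L)}W_L(y)$, and $E[W_L(y)]\le2$.
- If $D>L+\rho$, the window consists of $\rho$ depths $d$ with $L<d<w$. Each has $W_d(y)\ge2$ and $g(d)\le g(D)$.

In the third case, we bound the minimum over the window by the mean:

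$$16^{\Lambda-g(D)}\le\frac2\rho\sum_{L<d<w}16^{d-g(d)}\,\big(W_d(y)-1\big).$$

By Lemma A.3(1), the right side has expectation at most $\frac{2n}{\rho}\sum_{L\le d<w}16^{-g(d)}$. Since $g$ is non-decreasing, this is at most $2n$ times the sum in (4). The first two cases contribute at most $3\cdot16^{L-g(L)}\le48n\,16^{-g(L)}$. $\square$

The two theorems determine the trade-off up to an additive constant in the time.

**Corollary C.6 (Finite Codes).** Let $1\le\rho<w<\infty$ and $\sigma\ge1$. Consider the rules of radius $\rho$ whose expected cache size is at most $\sigma n$ for all key sets and all universal functions. The best bound on the average distance that such a rule can guarantee is

$$\max\Big(0,\ \log_{16}\frac{w}{\rho\,\sigma}\Big)\pm O(1).$$

If $\rho\le w/2$, this remains true when only key sets with $n\ge16^{w/2}$ are considered.

*Proof.* Suppose that the average distance is always at most $T$. Apply (2) with $L=\rho$ or, for the second statement, with the least multiple $L\ge w/2$ of $\rho$. The sum has at least $w/(4\rho)$ terms, so $16^{-T}w/(4\rho)\le14\sigma$.

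Conversely, let $g$ be the least non-negative integer constant with $16^g\ge200w/(\rho\sigma)$. The sum in (4) has at most $2w/\rho$ terms, so $E[16^C]\le1+\sigma n/2\le\sigma n$. $\square$

In the second setting, $w=\Theta(\log n)$. With linear memory, the best guarantee at constant radius is thus $\log_{16}\log n\pm O(1)$, and constant distance requires radius $\Omega(\log n)$. The analysis in [2] does not bound the code length, and in that model the obstruction is stronger.

**Corollary C.7 (Unbounded Codes).** Let $w=\infty$, and fix $\rho$. Some rule of radius $\rho$ has expected cache size $O(n)$ and average distance at most $(1+o(1))\log_{16}\log n$ under every universal function. If a rule of radius $\rho$ has average descent at most $\log_{16}\log n+O(1)$ on the instances of Theorem C.2, then its expected cache size is infinite on each of them.

*Proof.* For the first claim, take $g(d)=\lceil\log_{16}(d\log_2^2(d+1))\rceil$ in Theorem C.5. The series $\sum_d16^{-g(d)}$ converges. For the second claim, the left side of (2) is at least a positive multiple of $\sum_i1/(L+i\rho)$, which diverges. $\square$

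## D. Constant Time with Linear Memory

A rule that knew $n$ could return $L$, but insertions and removals would then have to maintain a count. We finish by showing that reading two paths of the trie is enough, provided that they follow random hash codes rather than random keys.

**Definition D.1 (Probe Rule).** A *probe* draws a uniform code, independently of $h$. It returns the least $d$ such that at most one key has the first $d$ digits of that code, or $w$ if there is none. The *probe rule* returns the minimum of two independent probes (Figure 1).

Estimating the size of a tree from a random descent is an idea of Knuth [12].

**Theorem D.2 (Two Probes).** Let $L<w\le\infty$. For every fixed function $h$, the probe rule takes $O(\log n)$ expected steps and has expected cache size $O(n)$. If $h$ is universal, then the average distance is $O(1)$, and the trie and the cache together occupy $O(n)$ expected words.

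*Proof.* At most $n/2$ prefixes of any given length hold two or more keys. A probe therefore exceeds $L+j$ with probability at most $16^{-j}/2$, for every $h$ and every $j\ge0$. This bounds the number of steps. It also gives $\Pr[C>L+j]\le16^{-2j}/4$, so $E[(C-L)^+]=O(1)$ and

$$E[16^C]\le16^L+\sum_{j\ge0}16^{L+j+1}\cdot\frac{16^{-2j}}4<6\cdot16^L .$$

Now let $h$ be universal, and let $d\le L-2$. Then $\lambda=n16^{-d}>16^{L-1-d}\ge16$. By Lemma A.3(3),

$$\Pr[C\le d]\le2\Pr[Z_d\le1]\le\frac{2\lambda}{(\lambda-1)^2}\le3\cdot16^{d+1-L}.$$

Summing over $d$ gives $E[(L-C)^+]=O(1)$. The bound on the distance now follows from Lemma A.3(4), and the bound on the memory from Lemma A.3(5). $\square$
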